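# The Price of Order in Quantized Matching Pursuit: Redundancy, Coherence, and Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantized matching pursuit describes a vector by an ordered list of dictionary indices and quantized coefficients. Consistent reconstruction requires the whole list, order included. We study the cost of this list for a unit-variance white Gaussian source in $\mathbb R^N$ as $N\to\infty$, with uniform quantization and at most $N$ iterations. Suppose the dictionary has redundancy at most $N^{\rho+o(1)}$ and coherence at most $N^{-b+o(1)}$, where $0\le b\le1$ and $\rho+b>0$. If the list has entropy $R$ nats per sample, the limiting mean-squared error per sample is at least $\exp(-2R\rho/(\rho+b))$. This is proven for all dictionaries under linear reconstruction, and for all reconstruction methods under a nondegeneracy condition that random dictionaries satisfy. The bound is attained whenever $\rho>0$ and $b\le1/2$. For example, a random dictionary of $N^2$ vectors needs exactly $3/2$ times Shannon's rate. In the other direction, we construct coherent dictionaries on which the same algorithm attains Shannon's bound. Their redundancy need only grow faster than every power of $\log N$.**

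***Index Terms*—Coherence, consistent reconstruction, matching pursuit, overcomplete representations, quantization, rate-distortion theory.**

## I. Introduction

A greedy expansion records which vectors were selected and also when each was selected. The timing of a selection is a precise measurement of the source, and it may cost many bits while doing little to reduce distortion. This paper quantifies that cost.

Goyal, Vetterli, and Thao [1] studied matching pursuit [2] with a quantizer inside the loop, which they called quantized matching pursuit (QMP). They showed that linear reconstruction from its output can be inconsistent, and they gave consistent algorithms with lower distortion. In experiments on white Gaussian vectors of dimension at most eight, QMP outperformed entropy-coded uniform scalar quantization at low rates. They proposed dictionary design and joint or conditional entropy coding as ways to improve it. They also observed that, with an orthonormal dictionary, no tested block length above two was best at any rate.

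How far can these improvements go? With long blocks, ideal entropy coding, and ideal reconstruction, does QMP approach the distortion-rate function $e^{-2R}$? Which properties of the dictionary decide the answer?

In Section II we show that coherence is decisive. If the coherence $\mu$ is small, the largest correlation can rise only slightly from one iteration to the next. The partition cells are then thin, and about $\log(1/\mu)$ nats are lost on each useful iteration. Thus incoherence, which underlies recovery guarantees for greedy algorithms [3], is harmful here. Section III gives random dictionaries that meet the resulting lower bound, and small coherent dictionaries that remove the loss.

The closest earlier results avoid the cost of order or do not count it. Fletcher *et al.* [4] bound the error of sparse approximation in terms of the dictionary size and the number of terms. Jeong and Kim [5] prove optimality of successive approximation for exponentially large dictionaries. Greedily encoded sparse regression codes attain $e^{-2R}$ with small dictionaries [6] (see also [7]), but each iteration is confined to a prescribed section of the dictionary. Frossard *et al.* [8] use redundancy to bound coefficient decay and allocate bits. It is well known that order costs bits [9], and practical coders often sort the selected vectors before transmission [10]. To our knowledge, neither the dependence on coherence nor the limiting entropy of the QMP output for a random dictionary has been determined before.

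Throughout, $x\sim\mathcal N(0,I_N)$ and logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, and $P_V$ for orthogonal projection onto $V$. Limits are as $N\to\infty$. A statement about random dictionaries holds *typically* if there are events of probability tending to one such that it holds for every sequence of dictionaries taken from them. Rate and distortion are always computed with the dictionary fixed.

## II. Lower Bounds

### A. Quantized Matching Pursuit

*1) Algorithm:* A dictionary is a spanning set $\{\varphi_k\}_{k=1}^M$ of unit vectors in $\mathbb R^N$, called *atoms*. Its redundancy and coherence are
$$r=M/N,\qquad \mu=\max_{j\ne k}|\langle\varphi_j,\varphi_k\rangle|.$$

Fix a stepsize $\Delta>0$ and an iteration limit $p\le N$. Both may depend on $N$. Starting from $z_0=x$, step $t$ selects the least index $k_t$ maximizing $|\langle z_t,\varphi_k\rangle|$. We call this maximum the *level* $\lambda_t$. The inner product is rounded to the nearest multiple $\hat\alpha_t$ of $\Delta$, with ties toward zero, and
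$$z_{t+1}=z_t-\hat\alpha_t\varphi_{k_t}.$$
Following [1, Sec. III-C3], we stop at the first time $\tau$ at which $\tau=p$ or $\hat\alpha_\tau=0$. The output is
$$Y=(k_t,\hat\alpha_t)_{0\le t<\tau}.$$
A reconstruction is any function $\hat x$ of $Y$. The *linear reconstruction* is $\sum_{t<\tau}\hat\alpha_t\varphi_{k_t}$.

*2) Rate and Consistency:* Define
$$R_N=H(Y)/N,\qquad D_N=E\|x-\hat x\|^2/N .$$
Separate, conditional, and joint entropy codes for $Y$ all have rate at least $R_N$.

A reconstruction is *consistent* if QMP applied to $\hat x$ returns $Y$. Any message from which a consistent reconstruction can be computed therefore determines $Y$. Hence $H(Y)$ is the least entropy that permits consistency. The optimal reconstruction $E[x\mid Y]$ is almost surely consistent, because the cells $\{Y=y\}$ are convex.

*3) Classes of Dictionaries:* For $\rho\ge0$ and $0\le b\le1$, a sequence of dictionaries has *type* $(\rho,b)$ if
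$$r\le N^{\rho+o(1)},\qquad \mu\le N^{-b+o(1)}.$$
The Welch bound $\mu^2\ge(M-N)/(N(M-1))$ [11] forces $b\le1/2$ when $r\ge2$.

Set $\gamma=1/\log^2N$. The sequence is *nondegenerate* if the following holds for each fixed $K$. Uniformly over subspaces $V$ spanned by at most $KN/\log N$ atoms, at most $\dim V+o(N/\log N)$ atoms are at distance less than $\gamma$ from $V$.

*Proposition 1. Nondegenerate Dictionaries:*

a) Dictionaries with $\mu^2=o((\log N)/N)$ are nondegenerate.

b) Dictionaries of $M\le N^{O(1)}$ independent atoms, uniform on the unit sphere, are typically nondegenerate with $\mu=O(\sqrt{(\log N)/N})$.

*Proof:* See Appendix I-B. □

### B. Thin Cells

After step $t$, the selected atom has absolute correlation at most $\Delta/2\le\lambda_t$ with the residual. Every other correlation has changed by at most $\mu|\hat\alpha_t|$. Therefore
$$\lambda_{t+1}\le\lambda_t+\mu|\hat\alpha_t|. \tag{1}$$
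After known shifts, the levels form a sorted list, and this confines $x$ to a small set.

To count independent constraints, call a step *innovative* if its atom is at distance at least $\gamma$ from the span of the atoms of earlier innovative steps. Let $d$ be the number of innovative steps, and let $\bar d=Ed$. Put
$$T=\sum_{t<\tau}|\hat\alpha_t|,\qquad W=2|\hat\alpha_0|+\mu T,$$
with $W=0$ if $\tau=0$. Each of $d$, $T$, and $W$ is a function of $Y$.

*Proposition 2. Entropy of the QMP Output:* For $N\ge3$, every dictionary, every reconstruction, and $0<\epsilon\le1$,
$$H(Y)\ge\frac N2\log\frac{1+\epsilon^2}{D_N+\epsilon^2}+\max\left\{0,\ \bar d\log\frac{\epsilon\gamma\bar d}{2EW}\right\}. \tag{2}$$
The last term is taken to be zero if $\bar d=0$.

*Proof:* See Appendix I-C. □

For small $\epsilon$, the first term is Shannon's bound. The second counts information at scales finer than $\epsilon$, which hardly affects the distortion.

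### C. The Distortion-Rate Bound

Roughly, each useful step supplies at most $\rho\log N$ nats toward the first term of (2) and adds $b\log N$ nats to the second. The following theorem makes this precise.

*Theorem 1. Distortion Lower Bound:* Consider QMP with $p\le N$ and arbitrary stepsizes, on dictionaries of type $(\rho,b)$ with $\rho+b>0$. Assume at least one of the following:

i) the reconstruction is linear;

ii) the dictionaries are nondegenerate;

iii) there is a constant $B$ such that $\sum_k\langle z,\varphi_k\rangle^2\le B\|z\|^2$ for all $N$ and $z$.

If $\limsup R_N\le R<\infty$, then
$$\liminf D_N\ge\exp\left(-\frac{2\rho}{\rho+b}R\right). \tag{3}$$

*Proof:* See Appendix I-D. □

Cases ii) and iii) allow every reconstruction method. Taking $\rho=0$ gives the following.

*Corollary 1:* Let the dictionaries be orthonormal bases, unions of two orthonormal bases with $\mu=O(N^{-1/2})$, or typical random dictionaries of fixed redundancy as in Proposition 1. If $p\le N$ and $R_N$ is bounded, then $\liminf D_N\ge1$ for every reconstruction.

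For these dictionaries, QMP at any finite rate is asymptotically no better than setting $\hat x=0$. In particular, the failure of long blocks suggested by [1, Fig. 12] cannot be repaired by better entropy coding of $Y$ or by better reconstruction.

## III. Constructions

### A. Random Dictionaries

Fix $\rho>0$ and $0<b\le1/2$. Put $n=\lfloor N^{2b}\rfloor$ and $r=\lceil N^\rho\rceil$. Split $\mathbb R^N$ into $L=\lfloor N/n\rfloor$ orthogonal blocks of dimensions $n_j\in[n,2n)$. Draw $rn_j$ independent atoms uniformly from the unit sphere of block $j$. For $b=1/2$ there is a single block, and this is the ensemble used in [1, Sec. III-C4].

*Theorem 2. Tightness of the Lower Bound:* Fix $u>0$ and run QMP on these dictionaries with $\Delta=1$ and $p=\lfloor uN/\log r\rfloor$. Typically the dictionaries have type $(\rho,b)$, and with linear reconstruction
$$D_N\le e^{-2u}+o(1),\qquad R_N\le(1+b/\rho)u+o(1).$$

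*Proof:* See Appendix I-E. □

The proof rests on the random displacement, of order at least $n^{-1/2}$, that a step gives to the competing correlations in its block. Near-ties at finer scales are rare. Most of the order can therefore be recovered from the selected inner products, each known to about that precision.

*Corollary 2:* Take $b=1/2$ and a target distortion $D\in(0,1)$. Optimize over $\Delta$, over $p\le N$, and over all reconstructions. Typically, the least limiting rate is $c\cdot\frac12\log(1/D)$, with $c$ as in Table I. Linear reconstruction attains each entry.

*Proof:* See Appendix I-F. □

**TABLE I. Rate Relative to Shannon's Bound for a Random Dictionary of Redundancy $\lceil N^\rho\rceil$**

| Coding of the QMP output | $c$ |
|---|---|
| $\log M$ nats per index, coefficients entropy coded | $1+1/\rho$ |
| Ideal joint entropy coding | $1+1/(2\rho)$ |
| Order discarded before entropy coding | $1$ |

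The first and last rows follow from standard counting and covering arguments and are included for comparison. The middle row shows that joint entropy coding removes exactly half of the excess rate. The other half must be paid by any coder of the QMP output that permits consistent reconstruction.

### B. Coupled Dictionaries

For a random dictionary, the factor $1+1/(2\rho)$ exceeds one at every polynomial size. A designed dictionary can be far smaller and have no loss.

*Theorem 3. Attaining Shannon's Bound:* Let $D\in(0,1)$, and let $r_N$ satisfy $\log r_N/\log\log N\to\infty$. There are dictionaries of redundancy at most $r_N$ for which QMP with $\Delta=1$, a limit $p=o(N)$, and linear reconstruction satisfies
$$D_N\le D+o(1),\qquad R_N\le\tfrac12\log(1/D)+o(1).$$

*Proof:* See Appendix I-G. □

The construction starts from a concatenation of short vector quantizers, as in [12]. If these acted on orthogonal subspaces, QMP would visit them in a uniformly random order. We give neighboring quantizers a small negative inner product. A selection then raises the levels of its neighbors, and the algorithm moves along a chain. The search at each step is still over the entire dictionary.

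## IV. Conclusions

For a white Gaussian source and at most $N$ iterations, Theorems 1–3 determine the best limiting distortion of QMP with linear reconstruction at output entropy $R$. Over dictionaries of type $(\rho,b)$ with $\rho>0$ and $0\le b\le1/2$, it equals $\exp(-2R\rho/(\rho+b))$. For the random dictionaries of [1], no reconstruction method improves this tradeoff. Dictionary design can improve it all the way to Shannon's bound.

These results are asymptotic and do not conflict with the gains measured in [1] at small $N$. We have not proved (3) for arbitrary dictionaries combined with arbitrary nonlinear reconstruction, or for an unlimited number of iterations. We also do not know whether the redundancy in Theorem 3 can be made to grow arbitrarily slowly.

## Appendix I. Proofs

### A. Preliminaries

For $t<\tau$ and $a=|\hat\alpha_t|$, the energy removed by step $t$ is
$$e_t=\|z_t\|^2-\|z_{t+1}\|^2=a(2\lambda_t-a)\ge\max\{\lambda_t^2-\Delta^2/4,\ a(a-\Delta)\}. \tag{4}$$

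*Lemma 1:* If $M\le N^{O(1)}$, then $E\lambda_0^2=O(\log N)$ and $ET^2=O(N^2\log N)$.

*Proof:* The first bound is the usual one for a maximum of $M$ standard Gaussians. Since $a$ is a positive multiple of $\Delta$, (4) gives $a^2\le2e_t+\Delta^2$. If $\tau\ge1$, then $\Delta\le2\lambda_0$. By Cauchy–Schwarz, $T^2\le N(2\|x\|^2+4N\lambda_0^2)$. □

The next lemma is a counting bound of the kind in [4].

*Lemma 2:* Let $Z$ be a finite-valued function of $x$ that determines a subspace $V_Z$ with $E\dim V_Z=o(N)$. If $\tilde x$ is a function of $(Z,P_{V_Z}x)$, then
$$E\|x-\tilde x\|^2/N\ge e^{-2H(Z)/N}-o(1). \tag{5}$$
Moreover, a random set $Z\subset\{1,\dots,M\}$ with $E|Z|=O(N/\log N)$ satisfies
$$H(Z)\le E|Z|\log r+o(N). \tag{6}$$

*Proof:* Let $\theta=E\dim V_Z/N$, and let $\tilde D$ be the left side of (5). We may assume $\tilde D\le1$. By the chain rule,
$$h(x)-H(Z)=h(x\mid Z)\le h(P_{V_Z}x\mid Z)+h(P_{V_Z^\perp}(x-\tilde x)\mid Z),$$
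where each entropy is taken in the corresponding subspace. Apply the Gaussian maximum-entropy bound for each value of $Z$, and average using the log-sum inequality. This gives
$$-\frac{2H(Z)}N\le\theta\log\frac1\theta+(1-\theta)\log\frac{\tilde D}{1-\theta}.$$
Since $\tilde D^{1-\theta}\le\tilde D+\theta$ and $\theta\to0$, (5) follows. For (6), subadditivity over the $M$ indicators gives $H(Z)\le s\log(eM/s)$ with $s=E|Z|$. □

Let $S$ be the set of selected indices. Running QMP with only the atoms in $S$ produces the same output, as in a sample compression scheme [13]. Consequently,
$$Y\text{ is a function of }S\text{ and }(\langle x,\varphi_k\rangle)_{k\in S}. \tag{7}$$

Suppose now that the dictionary is a union of blocks lying in mutually orthogonal subspaces. Each block has its own *local run*, obtained by applying QMP within it without an iteration limit. The actual run interleaves initial segments of the local runs. The level of a block is the largest absolute correlation of its atoms with the residual.

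*Lemma 3:* If steps $t-1$ and $t$ are in different blocks, then $\lambda_t\le\min_{s<t}\lambda_s$.

*Proof:* We show that, just before step $t$, every block other than that of step $t-1$ has level at most $\min_{s<t}\lambda_s$. This is clear for $t=1$. Step $t$ leaves the levels of the other blocks unchanged, and they are at most $\lambda_t$. If it stays in the same block, those levels are also at most $\min_{s<t}\lambda_s$ by induction. If it changes blocks, then $\lambda_t\le\min_{s<t}\lambda_s$ by induction. Either way the assertion holds at $t+1$. □

We also use three standard facts.

First, if $p$ integer random variables have mean absolute values summing to $A$, their joint entropy is at most
$$p\,(\log(1+A/p)+2). \tag{8}$$

Second, let $\varphi$ be uniform on the unit sphere of $\mathbb R^n$. A coordinate $\xi$ of $\varphi$ has density $f$ and tails given by
$$f(t)=c_n(1-t^2)^{(n-3)/2},\quad c_n\asymp\sqrt n,\qquad \Pr(|\xi|\ge t)\le2e^{-nt^2/2}. \tag{9}$$

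Third, if $\dim U=k$ and $\beta<1$, then $\Pr(\|P_U\varphi\|^2\le\beta k/n)\le(e\beta)^{k/2}$ [14, Lemma 2.2]. Hence
$$\Pr(\|P_U\varphi\|\le t)\le(3et^2)^{n/6}\qquad(k\ge n/3,\ t\le1/4). \tag{10}$$

### B. Proposition 1

a) Suppose $s\ge1$ atoms are within $\gamma$ of $V$, where $v=\dim V\le KN/\log N$. Let $G$ be the sum of $\varphi\varphi^T$ over these atoms. Then
$$(1-\gamma^2)s\le\operatorname{tr}(P_VG)\le\sqrt v\,\|G\|_F\le\sqrt{v(s+s^2\mu^2)}.$$
Since $v\mu^2=o(1)$, we get $s\le v/((1-\gamma^2)^2-v\mu^2)=(1+o(1))v$.

b) The coherence bound follows from (9) and a union bound. Put $s=N\sqrt{\log\log N}/\log N$. By (10), the probability that some atom is within $\gamma$ of the span of at most $s$ others is at most
$$(M+1)^{s+1}(3e\gamma^2)^{N/6}\longrightarrow0.$$
Outside this event, a subspace $V$ spanned by at most $s$ atoms is within $\gamma$ of exactly $\dim V$ atoms. □

### C. Proposition 2

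Fix an output $y$ with $d\ge1$. On the cell $\{Y=y\}$, the quantity
$$v_t=\lambda_t-\mu\sum_{s<t}|\hat\alpha_s|$$
equals $\operatorname{sgn}(\hat\alpha_t)\langle x,\varphi_{k_t}\rangle$ plus a constant determined by $y$. By (1), the $v_t$ are nonincreasing. They lie in $[-\mu T,\,2|\hat\alpha_0|]$, an interval of length $W$.

Keep only the innovative steps. We obtain an affine map from $\mathbb R^N$ to $\mathbb R^d$ that sends the cell into a simplex of volume $W^d/d!$. By Gram–Schmidt, the rows of its linear part have Gram determinant at least $\gamma^{2d}$.

Let $x'=x+\epsilon g$, where $g$ is an independent standard Gaussian vector. Given $x'$, the vector $x$ is Gaussian with covariance $\epsilon^2(1+\epsilon^2)^{-1}I_N$. Its image under the affine map has density at most $(\sqrt\pi\,\epsilon\gamma)^{-d}$. Using $d!\ge(d/e)^d$ and $e/\sqrt\pi<2$,
$$\Pr(Y=y\mid x')\le\left(\frac{2W}{\epsilon\gamma d}\right)^d.$$
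The log-sum inequality now gives
$$H(Y\mid x')\ge E\left[d\log\frac{\epsilon\gamma d}{2W}\right]\ge\bar d\log\frac{\epsilon\gamma\bar d}{2EW}.$$
Also $H(Y\mid x')\ge0$.

Finally, $E\|x'-\hat x\|^2=N(D_N+\epsilon^2)$, so the Gaussian maximum-entropy bound yields
$$I(x';Y)=h(x')-h(x'\mid Y)\ge\frac N2\log\frac{1+\epsilon^2}{D_N+\epsilon^2}.$$
Since $H(Y)=I(x';Y)+H(Y\mid x')$, (2) follows. □

### D. Theorem 1

Pass to a subsequence on which $D_N$ tends to its lower limit $D$ and $\bar d\log N/N\to\delta\in[0,\infty]$. We may assume $D\le1$. Put $u=\frac12\log(1/D)$.

Proposition 2 with $\epsilon=\gamma$ gives $R\ge u$, which settles the case $b=0$. Let $b>0$. Lemma 1, together with $|\hat\alpha_0|\le2\lambda_0$ and $b\le1$, gives $EW\le N^{1-b+o(1)}$. If $\delta>0$, the last logarithm in (2) is therefore at least $(b-o(1))\log N$. Thus in all cases
$$R\ge u+b\delta. \tag{11}$$
In particular $\delta<\infty$. It remains to prove $u\le\rho\delta$, since this and (11) imply $u\le R\rho/(\rho+b)$.

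Let $V$ be the span of the innovative atoms. It has dimension $d$, and every selected atom is at distance less than $\gamma$ from it. For a set $Z$ of indices, $V_Z$ will be the span of the corresponding atoms.

*Case i):* We use Maurey's sampling argument [15]. For a fixed nonempty output, draw $j=\lceil N/\log^2N\rceil$ steps independently with probabilities $|\hat\alpha_t|/T$. Average the corresponding vectors $T\operatorname{sgn}(\hat\alpha_t)P_{V^\perp}\varphi_{k_t}$. The average has mean $P_{V^\perp}\hat x$ and mean-squared deviation at most $T^2\gamma^2/j$.

For each output, fix a sample that does at least this well. Let $Z$ consist of its indices and the innovative indices. Then $E|Z|\le(\delta+o(1))N/\log N$, and by Lemma 1
$$E\operatorname{dist}(\hat x,V_Z)^2\le\gamma^2ET^2/j=O(N/\log N).$$
Thus $\tilde x=P_{V_Z}x$ has distortion at most $D+o(1)$. Lemma 2 gives $D\ge e^{-2\rho\delta}$.

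*Case ii):* Fix $K$, and let $\mathcal G$ be the event $d\le KN/\log N$. On $\mathcal G$, set $Z=S$ and $\tilde x=\hat x$. Nondegeneracy gives $|S|\le d+o(N/\log N)$ there. Off $\mathcal G$, let $Z$ be a special symbol, with $V_Z=\{0\}$ and $\tilde x=0$.

By (6), $H(Z)\le(\rho\delta+o(1))N$, and by (7), Lemma 2 applies to $\tilde x$. Markov's inequality gives $\Pr(\mathcal G^c)\le\delta/K+o(1)$. Since $\|x\|^2/N\to1$ in mean, we obtain
$$D+\delta/K\ge e^{-2\rho\delta}.$$
Let $K\to\infty$.

*Case iii):* Taking traces gives $r\le B$ and
$$(1-\gamma^2)|S|\le\sum_k\|P_V\varphi_k\|^2\le Bd.$$
Hence $E|S|=O(N/\log N)$, and $H(S)=o(N)$ by (6). Now (5) and (7) give $D\ge1$, so $u=0$. □

### E. Theorem 2

*1) Covering and Distortion:* By (9), typically $\mu=O(\sqrt{(\log N)/n})$, so the type is $(\rho,b)$.

We next need a covering estimate of a kind familiar for random polytopes [16]. In block $j$, define $t>0$ by $n_jt^2=2\log r-4\log\log N$. Integrating (9) over $[t,\,t+(n_j\log N)^{-1/2}]$ gives
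$$\Pr(\xi\ge t)\ge c'(\log N)^{3/2}/r$$
for a constant $c'>0$. So a fixed unit vector in the block has correlation below $t$ with all its atoms with probability at most $\exp(-c'n_j(\log N)^{3/2})$.

The unit sphere of the block has a $1/n_j$-net of at most $(3n_j)^{n_j}$ points. Take a union bound over these nets. With probability $1-o(1)$, every vector $z$ in every block $j$ satisfies $\max_k\langle z,\varphi_k\rangle^2\ge\kappa\|z\|^2/n_j$, where $\kappa=(2-o(1))\log r$. Any $z\in\mathbb R^N$ has at least a fraction $n_j/N$ of its energy in some block $j$. Hence
$$\max_k\langle z,\varphi_k\rangle^2\ge\kappa\|z\|^2/N\qquad\text{for all }z\in\mathbb R^N. \tag{12}$$

By (4) and (12), each executed step satisfies $\|z_{t+1}\|^2\le(1-\kappa/N)\|z_t\|^2+1/4$. If QMP stops before time $p$, then (12) gives $\|z_\tau\|^2\le N/(4\kappa)$. In both cases,
$$\|z_\tau\|^2\le e^{-\kappa p/N}\|x\|^2+N/(4\kappa).$$
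Thus $D_N\le e^{-2u}+o(1)$.

*2) Repeated Atoms Are Rare:* Fix a dictionary satisfying (12). Call block $j$ *heavy* if it receives more than $n_j/2$ steps. The heavy blocks have total dimension at most $2p$. Let $S'$ be the set of indices selected in the other blocks.

Let $Z$ record $S'$ and the set of heavy blocks, and let $V_Z$ be the span of both. This subspace contains $\hat x$ and has dimension at most $3p$. By (6) and $L=o(N)$, we have $H(Z)\le E|S'|\log r+o(N)$. Lemma 2, applied to $P_{V_Z}x$, gives
$$e^{-2u}+o(1)\ge\exp(-2E|S'|\log r/N).$$
Hence $E|S'|\ge(1-o(1))p$. The expected number of steps that repeat an atom or lie in a heavy block is therefore $o(p)$, uniformly over dictionaries satisfying (12).

*3) Near-Ties Are Rare:* Put $\eta=n^{-1/2}/\log^2N$. Consider the local run in block $j$, with steps numbered locally, and let $\lambda_i^*=\min_{s<i}\lambda_s$. Call an executed step $i\ge1$ *fresh* if steps $i-1$ and $i$ both use atoms for the first time. Call a fresh step *close* if either

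- another previously unused atom of the block has absolute correlation at least $\lambda_i-\eta$, or
- $\lambda_i^*-\eta\le\lambda_i\le\lambda_i^*$.

*Lemma 4:* For a fixed input and $1\le i\le n_j/2$, the probability over the dictionary that step $i$ is close is $O((\log N)^{-3/2})$, uniformly in the input, $i$, and $j$.

The proof combines successive conditioning, as in [17], with a winner-gap argument of the kind in [18].

*Proof:* Work within the block. Let $U$ be the span of the input and the atoms used before step $i-1$. Condition on those atoms and on the projections of all the others onto $U$. This determines the indices, levels, and coefficients through step $i-1$.

Conditionally, the components in $U^\perp$ of the other atoms are independent, and each is uniform on a sphere of known radius $s_k$. This follows by induction on the steps. A selection depends only on information already exposed. Exposing the selected atom, and then the coordinates of the others along its new direction, leaves their remaining components independent and uniform on smaller spheres.

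If atom $k$ is unused before step $i-1$, then $U$ equals the subspace produced with that atom deleted. The latter is independent of $\varphi_k$ and has dimension at most $n_j/2$. By (10) and a union bound, all $s_k$ are at least $1/4$, except with probability $O(1/N)$.

Assume this, and assume that step $i-1$ is executed with a new atom. Condition on that atom as well. Since $|\hat\alpha_{i-1}|\ge1$, the correlations of the unused atoms at step $i$ have the form
$$X_k=a_k+w_k\xi_k,\qquad w_k\ge1/16.$$
Here $a_k$ and $w_k$ are fixed, and the $\xi_k$ are independent with the density (9) in dimension $\dim U^\perp\in[n/2,2n]$.

Choose $t_0=C\sqrt{(\log N)/n}$ so that $\Pr(\max_k|\xi_k|>t_0)\le1/N$. On $[-2t_0,2t_0]$ we have $|(\log f)'|=O(\sqrt{n\log N})$. Integrating over an interval of length $(n\log N)^{-1/2}$ shows that
$$f(t)\le\Gamma\Pr(\xi\ge t)\quad\text{for }|t|\le t_0,\qquad\Gamma=O(\sqrt{n\log N}).$$
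Apply this to both $X_k$ and $-X_k$. For every $y\ge0$,
$$\Pr(y\le|X_k|\le y+\eta,\ |\xi_k|\le t_0)\le16\eta\Gamma\Pr(|X_k|\ge y). \tag{13}$$

For a fixed $y_*$, condition on the other $X_l$ and use (13) with
$$y_k=\max\{y_*,\ \max_{l\ne k}|X_l|\}.$$
The events $\{|X_k|\ge y_k\}$ are almost surely disjoint. Summing over $k$, the probability that $y_k\le|X_k|\le y_k+\eta$ for some $k$ is at most $16\eta\Gamma+1/N$. A close step implies this event for $y_*=0$ or for $y_*=\lambda_i^*-\eta$. Finally, $\eta\Gamma=O((\log N)^{-3/2})$. □

*4) Most Steps Are Predictable:* Call a step of the actual run *regular* if it stays in the block of the preceding step, uses a new atom, and beats every other unused atom of that block by more than $\eta$ in absolute correlation. Every irregular step belongs to one of four classes. We bound their expected sizes over both source and dictionary.

- Steps in heavy blocks, repeats, and local successors of repeats number $o(p)$ by part 2). Dictionaries violating (12) contribute $o(1)\cdot p$.
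- First steps of blocks number at most $L=o(p)$.
- Close steps in blocks that are not heavy number $O(N/(\log N)^{3/2})=o(p)$ by Lemma 4.
- The remaining irregular steps are fresh, are not close, and follow a step in another block. By Lemma 3, each lowers the running minimum of its local levels by more than $\eta$. A block with initial level $\lambda$ has at most $\lambda/\eta$ such steps. Their expected number is $O(L\sqrt{\log N}/\eta)=o(p)$.

By Markov's inequality, a typical dictionary has $o(p)$ irregular steps on average over $x$.

*5) Entropy:* Fix such a dictionary. We describe $Y$ by four items, padding lists with zeros where needed.

1. The coefficients, and one flag per step indicating regularity. By Lemma 1 and (8), their entropy is $O(p\log\log N)=o(N)$.
2. The set $S$. By (6), its entropy is at most $(u+o(1))N$.
3. The numbers $\langle x,\varphi_k\rangle$ for $k\in S$, rounded to multiples of $\eta$. Each has absolute value at most $\lambda_0$ before rounding. By (8), their entropy is at most $p(\log(1/\eta)+O(\log\log N))=(ub/\rho+o(1))N$.
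4. The indices at irregular steps. Given the flags, their entropy is at most $o(p)\log M=o(N)$.

These items determine $Y$ recursively. Once the steps before $t$ are known, so is $x-z_t$. Item 3 then gives $\langle z_t,\varphi_k\rangle$ to within $\eta/2$ for every $k\in S$. At a regular step, $k_t$ is the unused member of $S$ in the current block with the largest estimated absolute correlation. At an irregular step, $k_t$ is given. Adding the four entropies proves the theorem. □

### F. Corollary 2

Put $u=\frac12\log(1/D)$. The middle row follows from Proposition 1b), Theorem 1ii), and Theorem 2.

For the other upper bounds, use the coder of Theorem 2. Sending every index costs $p\log M=(1+1/\rho+o(1))uN$, and the coefficients cost $o(N)$. Without order, it suffices to send $S$ and the total integer coefficient of each selected atom. By (6), (8), and Lemma 1, this costs at most $(u+o(1))N$.

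The lower bound in the last row is Shannon's. In the first row, a limiting rate $R$ implies $E|S|\le(R+o(1))N/\log M$. Lemma 2 and (7) then give $D\ge\exp(-2R\rho/(1+\rho))$. □

### G. Theorem 3

Put $u=\frac12\log(1/D)$ and $c=\sqrt{1-D}$. In this proof let
$$n=\left\lfloor\min\left\{\log N,\ \sqrt{\log r_N\,\log\log N}\right\}\right\rfloor,\qquad m=\lceil e^{un}\rceil,\qquad\ell=\lceil\log N\rceil.$$
Then $n/\log\log N\to\infty$, and $m\le r_N$ for large $N$. Fix $\epsilon>0$ with $\sqrt D+6\epsilon<1$.

*1) A Short Codebook:* There are $\delta_N\to0$ and unit vectors $\psi_1,\dots,\psi_m$, whose differences span $\mathbb R^n$, with the following property. Except with probability $(\log N)^{-5}$, a standard Gaussian $v\in\mathbb R^n$ satisfies:

(G1) Both $\max_k\langle v,\psi_k\rangle$ and $\max_k\langle-v,\psi_k\rangle$ are within $\delta_N\sqrt n$ of $c\sqrt n$.

(G2) If $k$ is either maximizer, then
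$$\max_l|\langle v-\langle v,\psi_k\rangle\psi_k,\ \psi_l\rangle|\le(c\sqrt D+\delta_N)\sqrt n.$$

To see this, draw the $\psi_k$ independently and uniformly. For fixed $t\in(0,1)$, (9) gives $\Pr(\xi\ge t)=(1-t^2)^{n/2}e^{o(n)}$, whereas $m=\lceil(1-c^2)^{-n/2}\rceil$. For any fixed $\delta'>0$, the largest correlation with a given unit vector is therefore within $\delta'$ of $c$, except with probability $e^{-c'n}$, where $c'>0$ depends on $\delta'$. With concentration of $\|v\|$, this gives (G1) at any fixed tolerance.

For (G2), take $\delta''>0$ sufficiently small compared with $\delta'$ and $c'$. The expected number of $k$ with $|\langle v,\psi_k\rangle|\ge(c-\delta'')\|v\|$ is $e^{O(\delta'')n+o(n)}$. These indices include both maximizers, except with exponentially small probability. For each such $k$, the vector $v-\langle v,\psi_k\rangle\psi_k$ has norm at most $(\sqrt D+O(\delta''))\|v\|$. It is orthogonal to $\psi_k$ and independent of the other codewords. The preceding estimate and a union bound give (G2) at any fixed tolerance.

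At a fixed tolerance, the failure probability is exponentially small in $n$, hence $o((\log N)^{-5})$. Let the tolerance tend to zero sufficiently slowly, and fix a codebook by averaging. The spanning condition holds almost surely.

*2) The Dictionary:* Split the coordinates into *groups* of $(n+1)\ell$. Write a group as the orthogonal sum of $\ell$ copies of $\mathbb R^n$, called *sites*, and one copy of $\mathbb R^\ell$. In the last summand choose a basis $w_1,\dots,w_\ell$ with
$$\|w_j\|^2=2,\qquad\langle w_j,w_{j+1}\rangle=-1,$$
and all other inner products zero. Differences of consecutive standard basis vectors of $\mathbb R^{\ell+1}$ have this Gram matrix.

Let $\psi_k^{(j)}$ be the copy of $\psi_k$ in site $j$. The atoms of site $j$ are
$$\varphi_{j,k}=\sqrt{1-2\epsilon}\,\psi_k^{(j)}+\sqrt\epsilon\,w_j.$$
These are unit vectors, and together they span the group. Atoms at neighboring sites have inner product $-\epsilon$. Use the standard basis on any leftover coordinates. The redundancy is at most $m\le r_N$, and $M\le N^{O(1)}$.

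Call a group *good* if at every site $j$ the component of $x$ satisfies (G1) and (G2), and $|\langle x,w_j\rangle|\le\delta_N\sqrt n$. If $\delta_N\to0$ slowly enough, a group is bad with probability $O((\log N)^{-4})$. Count the leftover coordinates as a bad group.

Let $B_1$ be the number of sites in bad groups, and let $B_2$ be the energy of $x$ in bad groups. Using Cauchy–Schwarz for $B_2$,
$$E(B_1+B_2)=O(N/\log^2N). \tag{14}$$

*3) The Run in a Good Group:* Let $\Lambda=c\sqrt{(1-2\epsilon)n}$. Initially every site has level $(1+o(1))\Lambda$. Let $\sigma$ be the sign of the first coefficient.

We claim that, through the first $\ell$ local steps, the visited sites form an interval and each is visited once. Moreover, each coefficient has the form $\sigma a$ with
$$(1-o(1))\Lambda\le a\le(1+2\epsilon)\Lambda,$$
and its atom maximizes $\sigma\langle v,\psi_k\rangle$, where $v$ is the component of $x$ at that site. This holds after the first step. Assuming it holds so far, there are three kinds of sites.

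- An unvisited site not adjacent to the interval still has level $(1+o(1))\Lambda$.
- An unvisited adjacent site has exactly one visited neighbor. If that neighbor has coefficient $\sigma a$, all correlations at the site have shifted by $\epsilon\sigma a$. Its level is $\Lambda+\epsilon a+o(\Lambda)$, attained with sign $\sigma$. This lies between $(1+\epsilon-o(1))\Lambda$ and $(1+\epsilon+2\epsilon^2+o(1))\Lambda$.
- A visited site has level at most $(\sqrt D+5\epsilon+o(1))\Lambda$.

To verify the last bound, let the site have selected index $k$ and coefficient $\sigma a$. Let $\sigma a_-$ and $\sigma a_+$ be the coefficients of its neighbors, taken to be zero if absent or unvisited. The correlation of its $l$th atom is
$$\sqrt{1-2\epsilon}\,\langle v,\psi_l\rangle-\sigma a(1-2\epsilon)\langle\psi_k,\psi_l\rangle+\epsilon\sigma(a_-+a_+-2a)+o(\Lambda).$$
The factor $\sigma a(1-2\epsilon)$ differs from $\sqrt{1-2\epsilon}\,\langle v,\psi_k\rangle$ by at most $(2\epsilon+o(1))\Lambda$. The third term is at most $3\epsilon\Lambda$ in absolute value. Now apply (G2).

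The next step therefore extends the interval. Rounding changes its coefficient by at most $1/2=o(\Lambda)$, so the claim follows by induction.

Call the first $\ell$ local steps of a good group *standard*. All have level at least $(1-o(1))\Lambda$, and all but the first have level strictly above the first. Once they are complete, the level of the group is below that of every standard step.

*4) Distortion and Rate:* Let $p$ be the total number of sites, so that $p=(1+o(1))N/n$.

While a standard step remains unexecuted, the level is at least $(1-o(1))\Lambda$. During this time the algorithm cannot stop on a zero coefficient. Any nonstandard step is in a bad group and, by (4), removes at least one unit of its energy. There are at most $B_2$ such steps. After all standard steps are complete, at most $B_1$ further steps are allowed. Hence there are at most $B_1+B_2$ nonstandard steps, and at least $p-B_1-B_2$ standard steps are executed.

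Each standard step removes energy at least $(1-o(1))\Lambda^2$. By (14) and $n\le\log N$,
$$D_N\le1-(1-2\epsilon)(1-D)+o(1)\le D+2\epsilon+o(1).$$

By Lemma 3, a standard step other than the first of its group immediately follows a step in the same group. Given a flag identifying such a step, its index costs at most
$$\log(\ell m)=(u+o(1))n.$$
The expected number of other steps is at most $p/\ell+O(N/\log^2N)$. Sending their indices in full costs $o(N)$. By Lemma 1 and (8), the coefficients and flags cost $O(p\log\log N)=o(N)$. Therefore $R_N\le u+o(1)$.

Letting $\epsilon$ tend to zero sufficiently slowly with $N$ completes the proof. □
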